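\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\roman*)},itemsep=1pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\DeclareMathOperator{\proj}{proj}
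\DeclareMathOperator{\spa}{span}

\title{Sharp Residual Bounds for Integral Resolvent Comixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}\small
\textbf{Abstract.}
B\`ui and Combettes relax a system of composite monotone inclusions
by means of an integral resolvent comixture and solve the relaxation
with the proximal point algorithm. We determine how far this
algorithm can be improved, in terms of oracle calls, under their
normalization of the linear operators. We assume that the component
spaces have dimension at most $k$ and that a zero lies in the unit
ball of an infinite-dimensional Hilbert space. For $k\geq 2$, the
least worst-case residual after $n$ evaluations of the resolvent is
of order $\min\{1/n,k/n^2\}$. Thus, the rate $1/n$, which is optimal
for general maximally monotone operators, can be beaten. If the
monotone operators are known and only applications of the linear
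operators and their adjoints are counted, the order is
$\min\{1/n^2,k/n^3\}$. Both lower bounds hold for randomized methods
and are matched by deterministic ones. For the dual construct, the
integral resolvent mixture, $O(k\ln^2(2/\varepsilon))$ evaluations
suffice to reach the residual $\varepsilon$.

\medskip
\textbf{Keywords.}
Cutting plane, integral resolvent mixture, lower bound, monotone
operator, oracle complexity, proximal point algorithm.
\end{quote}

\section{Introduction}

The resolvent average \cite{BBMW} and the resolvent mixture
\cite{Comb} combine finitely many monotone operators into one whose
resolvent is explicit. B\`ui and Combettes \cite{BC} extended these
operations to arbitrary families; see \cite{CC,Corn} for later
developments. From maximally monotone operators $A_\omega$ on
Hilbert spaces $H_\omega$ and linear operators
$L_\omega\colon X\to H_\omega$ such that
\begin{equation}
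\label{e:norm}
0<\int_\Omega\norm{L_\omega}^2\mu(d\omega)\leq 1,
\end{equation}
they build two maximally monotone operators on $X$, the integral
resolvent mixture $W$ and the integral resolvent comixture $C$.
These are determined by
\begin{equation}
\label{e:WC}
J_W=\int_\Omega L_\omega^*\circ J_{A_\omega}\circ L_\omega\,
\mu(d\omega)
\quad\text{and}\quad
J_C=\Id-\int_\Omega L_\omega^*\circ(\Id-J_{A_\omega})\circ
L_\omega\,\mu(d\omega).
\end{equation}
The zeros of $C$ serve as relaxed solutions to the system of
inclusions $0\in A_\omega(L_\omega x)$, and they are computed in
\cite[Proposition~5.4]{BC} by the proximal point algorithm. We ask
how small the residual $\norm{x-J_Cx}$ can be made with $n$
evaluations of $J_C$, given that $C$ has a zero in the unit ball.

For a general maximally monotone operator, the answer is known. The
worst-case residual of the proximal point algorithm is of order
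$1/\sqrt{n}$ \cite{GY}, Halpern's iteration achieves $1/(n+1)$
\cite{Kim,Lied}, and no deterministic method does better in high
dimension \cite{PR}. Since every maximally monotone operator is the
comixture of a one-member family, an improvement must come from the
components being small. We therefore assume that
$\dim H_\omega\leq k$, as is the case when each inclusion involves
at most $k$ linear measurements of $x$. Neither the number of
inclusions nor the dimension of $X$ is bounded. Under this
assumption, and with $X$ infinite-dimensional in the lower bounds,
we prove the following.
\begin{itemize}
\item
For $k\geq 2$, the optimal residual after $n$ evaluations of $J_C$
is $\min\{1/n,k/n^2\}$, up to absolute constants. The gain over
$1/n$ depends on \eqref{e:norm}. It disappears under the weaker
normalization that suffices for maximal monotonicity, and it is not
available to iterations with prescribed coefficients.
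\item
If the operators $A_\omega$ are known and only applications of
$x\mapsto(L_\omega x)_{\omega\in\Omega}$ and of its adjoint are
counted, the optimal residual is $\min\{1/n^2,k/n^3\}$, up to
absolute constants. Hence, for every $k\geq 2$, accessing the system
only through $J_C$ costs a factor of order $n$.
\item
Both lower bounds hold for randomized methods. They follow from a
parity argument: $N-1$ products with a random orthogonal matrix of
order $N$ reveal nothing about its determinant, and the determinant
decides whether an associated linear equation is solvable.
\item
Mixtures behave differently. The residual $\varepsilon\in\left]0,1
\right]$ is reached with $O(k\ln^2(2/\varepsilon))$ evaluations of
$J_W$.
\end{itemize}
These results count oracle calls only. We make no claim about the
arithmetic cost of the methods, and the constants are not optimized.

The closest earlier results concern convex minimization and
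variational inequalities. Liu et al.\ \cite{Liu} showed that a bound
on the trace of the Hessian lowers the gradient complexity of
quadratic problems and of problems with a Lipschitzian Hessian.
Cutting planes are used in \cite{Log,MR} to beat the classical rates
when the feasible set is known and small relative to the norm that
measures smoothness. In particular, \cite{Log} obtains a rate of
essentially $1/n^2$ for the weak gap of a monotone variational
inequality on an $\ell^1$ ball. In our problem, the favorable
geometry is hidden in the oracle, no differentiability is assumed,
and the criterion is the residual. Cuts generated by a resolvent are
used in \cite{SFJ}, with bounds that depend on the ambient
dimension, and cutting-plane methods that discover a subspace as
they run appear in \cite{Glad}. Our upper bound in the second item
adapts the model-updating device of Karmarkar, O'Carroll, and
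Sidford \cite{KOS1,KOS2}. Lower bounds for linear equations go back
to \cite{Nemi}, and orthogonally invariant random matrices were used
against randomized methods in \cite{BHSW}, with logarithmic losses.

Section~\ref{sec:2} fixes the setting and the classes of methods.
The lower bounds are proved in Section~\ref{sec:3} and the matching
upper bounds for comixtures in Section~\ref{sec:4}. Mixtures are
treated in Section~\ref{sec:5}. Section~\ref{sec:6} returns to the
relaxed problem and to the algorithm of \cite{BC}.

\section{Notation and background}
\label{sec:2}

Throughout, $X$ is a separable real Hilbert space, and $k$ and $n$
are strictly positive integers. We use the terminology of
\cite{Livre}. The resolvent of a maximally monotone operator $A$ is
$J_A=(\Id+A)^{-1}$. It is firmly nonexpansive, its fixed points are
the zeros of $A$, and $J_{A^{-1}}=\Id-J_A$. Conversely, every firmly
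nonexpansive operator with full domain is such a resolvent.

The closed ball with center $x$ and radius $r$ is $B(x;r)$, the
Hilbert--Schmidt norm is $\norm{\cdot}_{\HS}$, and $a\otimes a$ is
the operator $x\mapsto\scal{x}{a}a$. We write $\alpha\lesssim\beta$
if $\alpha$ is at most an absolute constant times $\beta$, and
$\alpha\asymp\beta$ if $\alpha\lesssim\beta\lesssim\alpha$.

\begin{definition}
\label{d:family}
A \emph{$k$-family} on $X$ consists of a complete $\sigma$-finite
measure space $(\Omega,\mathcal{F},\mu)$, a measurable field of real
Hilbert spaces $(H_\omega)_{\omega\in\Omega}$ with direct integral
$\HH$, maximally monotone operators
$A_\omega\colon H_\omega\to 2^{H_\omega}$, and bounded linear
operators $L_\omega\colon X\to H_\omega$, subject to these
conditions:
\begin{enumerate}[label=\textup{[\Alph*]}]
\item
\label{A}
For every $v\in\HH$ and every $x\in X$, the fields
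$\omega\mapsto J_{A_\omega}v(\omega)$ and $\omega\mapsto L_\omega x$
are measurable. In addition, the operator
$A\colon\HH\to 2^{\HH}\colon v\mapsto\{v^*\in\HH\mid
v^*(\omega)\in A_\omega v(\omega)\ \mu\text{-a.e.}\}$ has a nonempty
domain.
\item
\label{B}
The normalization \eqref{e:norm} holds.
\item
\label{C}
For every $\omega\in\Omega$, $\dim H_\omega\leq k$.
\end{enumerate}
We set $L\colon X\to\HH\colon x\mapsto(L_\omega x)_{\omega\in\Omega}$.
The \emph{mixture} $W$ and the \emph{comixture} $C$ of the family
are given by \eqref{e:WC}.
\end{definition}

Conditions \ref{A} and \ref{B} are
\cite[Assumptions~3.1 and~3.2]{BC}, and \ref{C} is our only
addition. Condition \ref{A} is automatic for a finite set $\Omega$
with its discrete $\sigma$-algebra.

\begin{lemma}
\label{l:family}
Every $k$-family has the following properties:
\begin{enumerate}
\item
\label{l:familyi}
$A$, $W$, and $C$ are maximally monotone, $\norm{L}\leq 1$,
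$J_W=L^*\circ J_A\circ L$, and
$\Id-J_C=L^*\circ J_{A^{-1}}\circ L$.
\item
\label{l:familyii}
$\norm{L}_{\HS}^2\leq k$.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:familyi}: See \cite[Theorem~3.5]{BC} and the beginning of its
proof.

\ref{l:familyii}: Since $L_\omega$ has rank at most $k$, we have
$\norm{L_\omega}_{\HS}^2\leq k\norm{L_\omega}^2$. If $(e_i)$ is an
orthonormal basis of $X$, monotone convergence and \eqref{e:norm}
yield $\sum_i\norm{Le_i}^2=\int_\Omega\norm{L_\omega}_{\HS}^2\,
\mu(d\omega)\leq k$.
\end{proof}

\begin{definition}
\label{d:method}
A \emph{method with $n$ calls} submits at most $n$ queries to an
oracle and then outputs a point of $X$. Each query and the output
are Borel functions of the previous answers and, if the method is
\emph{randomized}, of a random seed. The method may depend on $k$
and $n$.
\begin{enumerate}
\item
A \emph{resolvent method} for $C$ submits points $x\in X$ and
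receives $J_Cx$. It has no other access to the family. Resolvent
methods for $W$ are defined likewise.
\item
A \emph{split method} is given the measure space, the spaces
$H_\omega$, and the operators $A_\omega$. It submits pairs
$(x,v)\in X\times\HH$ and receives $(Lx,L^*v)$.
\end{enumerate}
\end{definition}

Queries are not required to be bounded or to lie in the span of
earlier answers. A split method can evaluate $J_C$ with two calls.

We shall use four known facts.

\begin{lemma}
\label{l:known}
\leavevmode
\begin{enumerate}
\item
\label{l:halpern}
\textup{\cite{Lied}}
Let $G\colon X\to X$ be firmly nonexpansive with a zero in $B(0;1)$.
Set $x_0=0$ and $x_{t+1}=\frac{t+1}{t+2}(x_t-2Gx_t)$. Then
$\norm{Gx_n}\leq 1/(n+1)$.
\item
\label{l:grun}
\textup{\cite[Lemma~5.12]{LV}}
Under a probability measure with a log-concave density on a
Euclidean space, every half-space whose boundary contains the
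barycenter has measure between $1/\mathrm{e}$ and $1-1/\mathrm{e}$.
\item
\label{l:sidak}
\textup{\cite{Sida}}
If $(\xi_1,\ldots,\xi_n)$ is a centered Gaussian vector, then
$\PP(\max_t|\xi_t|\leq 1)\geq\prod_t\PP(|\xi_t|\leq 1)$.
\item
\label{l:sphere}
Let $N\geq 3$, let $e\in\RR^N$ be a unit vector, let $v$ be uniformly
distributed on the unit sphere of $\RR^N$, and let $\delta>0$. Then
the density of $\scal{v}{e}$ is at most $\sqrt{N/(2\pi)}$, and
therefore $\PP(|\scal{v}{e}|<\delta)\leq\delta\sqrt{N}$.
\end{enumerate}
\end{lemma}

\section{Lower bounds}
\label{sec:3}

All the lower bounds of this section come from one random linear
equation. Denote the two connected components of the orthogonal
group $O(N)$ by
\begin{equation}
O_\pm=\{U\in O(N)\mid\det(-U)=\pm1\}.
\end{equation}
The uniform distribution on either one is the normalized restriction
of the Haar measure.

\begin{proposition}
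\label{p:parity}
Let $m\geq 1$ be an integer, set $N=m+2$ and
$\delta=1/(6\sqrt{N})$, and fix $b\in\RR^N$ with $\norm{b}=\delta$.
Consider a randomized procedure with Borel rules which has access to
$U\in O(N)$ through $m$ adaptively chosen products, each of the form
$Uy$ or $U^*y$, and which outputs $x\in\RR^N$. Then there exists
$U\in O(N)$ such that $D=(\Id-U)/2$ is invertible,
\begin{equation}
\label{e:parity}
\norm{D^{-1}b}\leq 1,\quad\norm{D^{-1}}\leq\delta^{-2},
\quad\text{and}\quad
\PP\bigl(\norm{Dx-b}\geq\delta^2\bigr)\geq\frac12.
\end{equation}
\end{proposition}
\begin{proof}
Set $e=b/\delta$. Draw $U$ uniformly from $O_+$, independently of
the seed. The function $U\mapsto\det(\Id-U)$ is analytic on the
connected manifold $O_+$ and does not vanish at $-\Id$. Hence $D$ is
almost surely invertible. We shall show that each of the events
\begin{equation}
\label{e:events}
\norm{D^{-1}e}>1/\delta,\qquad
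\norm{D^{-1}e}<\delta\norm{D^{-1}},\qquad
\norm{Dx-b}<\delta^2
\end{equation}
has probability at most $1/6$. With probability at least $1/2$, none
of them then occurs. Since the first two do not involve the seed,
Fubini's theorem provides a matrix $U$ which satisfies
\eqref{e:parity}.

\emph{First event.}
Set $S=\Id-2e\otimes e$ and $U'=SU$. Then $U'$ is uniformly
distributed on $O_-$. It has a unit fixed vector $v$ because
\begin{equation}
\det(\Id-U')=\det(-U')\det(\Id-U'^*)=-\det(\Id-U').
\end{equation}
The equation $U'v=v$ is equivalent to $Uv=Sv$, that is, to
$Dv=\scal{v}{e}e$. Hence, almost surely, the fixed vectors of $U'$
form the line spanned by $D^{-1}e$ and
\begin{equation}
\norm{D^{-1}e}=\frac{1}{|\scal{v}{e}|}.
\end{equation}
The law of $U'$ is invariant under conjugation by $O(N)$, so this
line is uniformly distributed. By Lemma~\ref{l:known}\ref{l:sphere},
\begin{equation}
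\label{e:small}
\PP\bigl(|\scal{v}{e}|<\delta\bigr)\leq 1/6.
\end{equation}

\emph{Second event.}
The law of $U$ is also invariant under conjugation. The probability
of the event is therefore unchanged if $e$ is replaced by a uniformly
distributed unit vector $\widetilde{e}$ independent of $U$. Given
$U$, let $u$ be a unit right singular vector of $D^{-1}$ for its
largest singular value. Then
$\norm{D^{-1}\widetilde{e}}\geq\norm{D^{-1}}\,
|\scal{u}{\widetilde{e}}|$, and Lemma~\ref{l:known}\ref{l:sphere}
applies.

\emph{Third event.}
Run the procedure on a matrix $V$ which is Haar distributed on all
of $O(N)$, and append the product $Vx$. At each stage, the answers
received amount to the restriction of $V$ to a subspace $E$.
Initially $E=\{0\}$, a product $Vy$ adjoins $y$ to $E$, and a product
$V^*y$ adjoins $V^*y$ to $E$.

Conditionally on the seed and on the answers, the restriction of $V$
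to $E^\perp$ is uniformly distributed over the linear isometries from
$E^\perp$ onto $V(E)^\perp$. This follows by induction. Indeed, a new
product reveals either nothing or the image or preimage, under this
isometry, of one unit vector determined by the past. Moreover, a
uniformly distributed isometry, conditioned on the image or preimage
of a fixed unit vector, is uniformly distributed between the
corresponding orthogonal complements.

After the last product, $\dim E\leq m+1<N$. Composing $V$ with a
hyperplane reflection that fixes $E$ pointwise preserves the
conditional law and changes the sign of $\det V$. Thus, $\det V$ is
independent of the seed and the answers. These determine
$\norm{(x-Vx)/2-b}$, which consequently has the same law when the
procedure is run on $U$ as when it is run on $U'$. In the latter
case, since $U'^*v=v$, every $x\in\RR^N$ satisfies
\begin{equation}
\norm{(x-U'x)/2-b}\geq|\scal{(x-U'x)/2-b}{v}|=\delta|\scal{v}{e}|.
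\end{equation}
We conclude with \eqref{e:small}.
\end{proof}

\begin{theorem}
\label{t:lower}
Consider a method with $n$ calls, possibly randomized, and denote
its output by $x$. In each case below, there exists a $k$-family on
$X$, with $\Omega$ finite and affine resolvents $J_{A_\omega}$, for
which the operator in question has a zero in $B(0;1)$ and the stated
inequality holds with probability at least $1/2$.
\begin{enumerate}
\item
\label{t:loweri}
If $k\geq 2$, $\dim X\geq n+2$, and the method is a resolvent method
for $C$, then
\begin{equation}
\norm{x-J_Cx}\geq 2^{-10}\min\Bigl\{\frac1n,\frac{k}{n^2}\Bigr\}.
\end{equation}
\item
\label{t:lowerii}
If $\dim X\geq 2n+2$ and the method is a split method, then
\begin{equation}
\norm{x-J_Cx}\geq 2^{-17}\min\Bigl\{\frac1{n^2},\frac{k}{n^3}\Bigr\}.
\end{equation}
\item
\label{t:loweriii}
If $k\geq n+2$, $\dim X\geq n+2$, and the method is a resolvent
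method for $W$, then $\norm{x-J_Wx}\geq 2^{-7}/n$.
\end{enumerate}
\end{theorem}
\begin{proof}
We use the notation of Proposition~\ref{p:parity}, with $m=n$ in
\ref{t:loweri} and \ref{t:loweriii}, and $m=2n$ in \ref{t:lowerii}.
Identify $\RR^N$ with a subspace of $X$ and let $P$ be the projection
onto it. In each case, we attach a family to $U$ in such a way that
the oracle can be simulated by products with $U$ and $U^*$. We then
apply Proposition~\ref{p:parity} to the procedure which outputs $Px$.

\ref{t:loweri}:
By the real normal form of orthogonal matrices, $\RR^N$ is the
orthogonal sum of $\lceil N/2\rceil$ subspaces of dimension at most
$2$ which are invariant under $U$. Grouping them
$\lfloor k/2\rfloor$ at a time, we obtain invariant subspaces
$H_1,\ldots,H_p$ of dimension at most $k$, where
\begin{equation}
p=\biggl\lceil\frac{\lceil N/2\rceil}{\lfloor k/2\rfloor}\biggr\rceil
\leq 1+\frac{6n}{k}\leq 7\max\Bigl\{1,\frac nk\Bigr\}.
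\end{equation}
The subspaces depend on $U$, but $p$ does not. Let $\mu$ be the
uniform probability measure on $\Omega=\{1,\ldots,p\}$ and let
$L_j\colon X\to H_j$ be the orthogonal projection. The operator
\begin{equation}
H_j\to H_j\colon y\mapsto(y+Uy)/2+L_jb
\end{equation}
is firmly nonexpansive, and it is therefore the resolvent of a
maximally monotone operator $A_j$. This defines a $k$-family, and
\begin{equation}
\label{e:instance}
(\forall y\in X)\quad
y-J_Cy=\frac1p\sum_{j=1}^p(DL_jy-L_jb)=\frac1p(DPy-b).
\end{equation}
Each call is thus simulated by one product with $U$. For the matrix
supplied by Proposition~\ref{p:parity}, the point
$D^{-1}b\in B(0;1)$ is a zero of $C$. Since $N\leq 3n$, with
probability at least $1/2$,
\begin{equation}
\norm{x-J_Cx}\geq\frac{\delta^2}{p}=\frac{1}{36Np}
\geq\frac{1}{756}\min\Bigl\{\frac1n,\frac{k}{n^2}\Bigr\}.
\end{equation}

\ref{t:lowerii}:
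Here $N\leq 4n$. Split $\RR^N$ into
$p=\lceil N/k\rceil\leq 5\max\{1,n/k\}$ coordinate subspaces $H_j$ of
dimension at most $k$, with projections $P_j$. Let $\mu$ be the
uniform probability measure on $\{1,\ldots,p\}$, set $L_j=P_jDP$, and
let $A_j$ be the normal cone operator of $\{P_jb\}$ in $H_j$. This is
a $k$-family whenever $D\neq 0$, and the data handed to a split
method do not depend on $U$.

The space $\HH$ is $\RR^N$ with its scalar product divided by $p$.
We have $L=DP$ and $L^*\colon v\mapsto D^*v/p$, so each call is
simulated by one product with $U$ and one with $U^*$. Moreover,
$\Id-J_C\colon y\mapsto D^*(DPy-b)/p$. For the matrix supplied by
Proposition~\ref{p:parity}, the point $D^{-1}b\in B(0;1)$ is a zero
of $C$ and, with probability at least $1/2$,
\begin{equation}
\norm{x-J_Cx}\geq\frac{\norm{DPx-b}}{p\norm{D^{-1}}}
\geq\frac{\delta^4}{p}
\geq\frac{1}{103680}\min\Bigl\{\frac1{n^2},\frac{k}{n^3}\Bigr\}.
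\end{equation}

\ref{t:loweriii}:
Since $N\leq k$, we may use the construction of \ref{t:loweri} with
the single space $H_1=\RR^N$. Then
$\Id-J_W\colon y\mapsto(y-Py)+(DPy-b)$, and the two terms are
orthogonal. As above, $D^{-1}b$ is a zero of $W$ and
$\norm{x-J_Wx}\geq\delta^2\geq 1/(108n)$ with probability at least
$1/2$.
\end{proof}

\begin{remark}
\label{r:lower}
The construction gives some further information.
\begin{enumerate}
\item
The systems above are consistent, since $z=D^{-1}b$ satisfies
$0\in A_j(L_jz)$ for every $j$. The lower bounds are therefore not
caused by the relaxation.
\item
With $X=\RR^{n+2}$ and $k=n+2$, Theorem~\ref{t:lower}\ref{t:loweriii}
extends the lower bound of \cite{PR}, up to the constant, to
randomized methods. The dimension is nearly minimal for an affine
example, since $n$ evaluations identify an affine map on $\RR^{n-1}$.
\item
\label{r:loweriii}
The inequality $\norm{L}\leq 1$ is weaker than \eqref{e:norm}, and it
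is enough to make $C$ maximally monotone \cite[Theorem~4.5]{Comb}.
It still holds in the proof of Theorem~\ref{t:lower}\ref{t:loweri} if
$\mu$ is replaced by the counting measure, and the factor $1/p$ then
disappears from \eqref{e:instance}. Under this weaker normalization,
no resolvent method beats the order $1/n$, even for $k=2$.
\end{enumerate}
\end{remark}

\section{Optimal methods for comixtures}
\label{sec:4}

By Lemma~\ref{l:family}, the following setting covers the operator
$G=\Id-J_C$ for every $k$-family whose comixture has a zero in
$B(0;1)$.

\begin{assumption}
\label{a:G}
$\HH$ is a real Hilbert space, $A\colon\HH\to 2^{\HH}$ is maximally
monotone, and $T=J_{A^{-1}}$. The operator $L\colon X\to\HH$ is
linear with $\norm{L}\leq 1$ and $\norm{L}_{\HS}^2\leq k$. The firmly
nonexpansive operator $G=L^*\circ T\circ L$ has a zero in $B(0;1)$.
\end{assumption}

\begin{definition}
\label{d:contraction}
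Let $K>0$ and $q\geq 1/3$. A \emph{$(K,q)$-contraction procedure}
takes as input $\nu\in\left]0,1\right]$, $a\in X$, $x_0\in X$, and
$r>0$ such that the unique zero $z$ of $G+\nu(\Id-a)$ lies in
$B(x_0;r)$. It returns a point of $B(z;r/4)$ after at most
$K\nu^{-q}$ calls.
\end{definition}

We first pass from such a procedure to a bound on the residual. The
argument is the recursive regularization of Allen-Zhu \cite{AZ},
which was adapted to saddle operators in \cite{CL}.

\begin{lemma}
\label{l:reg}
Under Assumption~\ref{a:G}, a $(K,q)$-contraction procedure yields a
method with $n$ calls whose output $x$ satisfies
$\norm{Gx}\leq 3(5K/n)^{1/q}$.
\end{lemma}
\begin{proof}
Set $\varepsilon=(5K/n)^{1/q}$. If $\varepsilon>1$, we output $0$,
since $\norm{G0}\leq 1$. Otherwise, let $m$ be the largest integer
such that $2^m\varepsilon\leq 1$. Set $\theta_0=\varepsilon$ and
$\theta_j=2^{j-1}\varepsilon$ for $j\geq 1$. Further, set $G_{-1}=G$
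and $x_0=0$, and let $z_{-1}\in B(0;1)$ be a zero of $G$.

Let $j\in\{0,\ldots,m\}$ and suppose that
$\norm{x_j-z_{j-1}}\leq 4^{-j}$. Set
$G_j=G_{j-1}+\theta_j(\Id-x_j)$ and let $z_j$ be its zero. Then
$G_j=G+2^j\varepsilon(\Id-a_j)$, where $a_j$ is a known convex
combination of $x_0,\ldots,x_j$. The resolvent of $G_{j-1}/\theta_j$
maps $x_j$ to $z_j$ and fixes $z_{j-1}$. By firm nonexpansiveness,
\begin{equation}
\label{e:chain}
\norm{z_j-z_{j-1}}^2+\norm{z_j-x_j}^2
\leq\norm{x_j-z_{j-1}}^2\leq 16^{-j}.
\end{equation}
The procedure, applied with center $x_j$ and radius $4^{-j}$, thus
returns $x_{j+1}\in B(z_j;4^{-j-1})$.

The total number of calls is at most
$K\varepsilon^{-q}\sum_{j\geq 0}2^{-j/3}\leq 5K\varepsilon^{-q}=n$.
By \eqref{e:chain}, $\norm{z_m-x_j}\leq(4/3)4^{-j}$ for $j\leq m$.
Since $G_mz_m=0$, it follows that
\begin{equation}
\norm{Gz_m}\leq\sum_{j=0}^m\theta_j\norm{z_m-x_j}
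\leq\frac43\cdot\frac32\,\varepsilon=2\varepsilon.
\end{equation}
Hence $\norm{Gx_{m+1}}\leq 2\varepsilon+4^{-m-1}\leq 3\varepsilon$.
\end{proof}

Our contraction procedure for the resolvent oracle is a version of
the method of centers of gravity \cite{Levi,Newm} in which a Gaussian
measure replaces the volume.

\begin{definition}
\label{d:centers}
Let $x_0\in X$ and $s>0$. The \emph{centers} with parameters
$(x_0,s)$ generated by nonzero vectors $g_1,g_2,\ldots$ in $X$ are
defined as follows. First, $c_1=x_0$. Next, $c_{t+1}$ is the
barycenter of the Gaussian measure on $x_0+\spa\{g_1,\ldots,g_t\}$
with mean $x_0$ and covariance $s^2\Id$, conditioned on
\begin{equation}
Z_t=\{x\in X\mid\scal{x-c_i}{g_i}\leq 0\ \text{for}\ 1\leq i\leq t\}.
\end{equation}
\end{definition}

Replacing $\spa\{g_1,\ldots,g_t\}$ by a larger finite-dimensional
subspace changes neither the measure of $Z_t$ nor the barycenter,
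because the extra coordinates are independent, centered, and
unconstrained. In particular, by Lemma~\ref{l:known}\ref{l:grun} and
induction, $Z_t$ has strictly positive measure and the centers are
well defined. The vector $g_t$ may be chosen after $c_t$ is known.
In the next estimate, a determinant takes the role usually played by
the dimension.

\begin{lemma}
\label{l:cuts}
In the setting of Definition~\ref{d:centers}, let $z\in X$ be such
that $\eta_t=\scal{c_t-z}{g_t}>0$ for $1\leq t\leq n$. Set
$a_t=g_t/\eta_t$ and $Y=\spa\{g_1,\ldots,g_n\}$. Then
\begin{equation}
\label{e:cuts}
\frac{4n}{5}\leq\frac{\norm{z-x_0}^2}{s^2}
+\ln\det\biggl(\Id_Y+4s^2\sum_{t=1}^na_t\otimes a_t\biggr).
\end{equation}
\end{lemma}
\begin{proof}
We may assume that $x_0=0$ and, after projecting, that $z\in Y$. Let
$\gamma$ be the centered Gaussian measure on $Y$ with covariance
$s^2\Id_Y$, let $\Delta$ be the determinant in \eqref{e:cuts}, and
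set $Q=\{y\in Y\mid\max_t|\scal{y}{a_t}|\leq 1\}$. Then
$z+Q\subset Z_n$. By Lemma~\ref{l:known}\ref{l:grun} and the symmetry
of $Q$,
\begin{equation}
\label{e:shift}
(1-1/\mathrm{e})^n\geq\gamma(z+Q)
=\mathrm{e}^{-\norm{z}^2/(2s^2)}\int_Q\cosh
\frac{\scal{y}{z}}{s^2}\,\gamma(dy)
\geq\mathrm{e}^{-\norm{z}^2/(2s^2)}\gamma(Q).
\end{equation}
Let $\gamma'$ be the centered Gaussian measure on $Y$ whose inverse
covariance is $s^{-2}\Id_Y+4\sum_ta_t\otimes a_t$. This operator
dominates $4a_t\otimes a_t$, so $\scal{\cdot}{a_t}$ has variance at
most $1/4$ under $\gamma'$. A standard normal variable lies in
$[-2,2]$ with probability greater than $0.954$. Therefore,
Lemma~\ref{l:known}\ref{l:sidak} yields
\begin{equation}
\label{e:tilt}
\gamma(Q)\geq\int_Q\exp\biggl(-2\sum_{t=1}^n\scal{y}{a_t}^2\biggr)
\gamma(dy)=\Delta^{-1/2}\gamma'(Q)\geq\Delta^{-1/2}\,0.954^n.
\end{equation}
Since $\ln\bigl(0.954/(1-1/\mathrm{e})\bigr)>2/5$, the claim follows
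from \eqref{e:shift} and \eqref{e:tilt}.
\end{proof}

The cuts generated by $G$ may pass arbitrarily close to the solution.
We shall therefore apply Lemma~\ref{l:cuts} at an auxiliary point and
recover an approximate solution from an accuracy certificate in the
sense of \cite{NOR}.

\begin{proposition}
\label{p:res}
Under Assumption~\ref{a:G}, there is a deterministic
$(801\sqrt{k},1/2)$-contraction procedure whose only access to the
data is through evaluations of $G$.
\end{proposition}
\begin{proof}
Let $\nu$, $a$, $x_0$, $r$, and $z$ be as in
Definition~\ref{d:contraction}. Set
$m=\lceil 800\sqrt{k/\nu}\,\rceil\leq 801\sqrt{k/\nu}$ and
$s^2=5r^2/m$. Generate centers with parameters $(x_0,s)$ from
\begin{equation}
g_t=Gc_t+\nu(c_t-a)\qquad(1\leq t\leq m).
\end{equation}
If some $g_t$ vanishes, return $c_t=z$. Otherwise, let $\Lambda$ be
the unit simplex of $\RR^m$. By the minimax theorem,
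\begin{equation}
\label{e:minimax}
\eta:=\max_{y\in B(x_0;r)}\;\min_{1\leq t\leq m}\scal{c_t-y}{g_t}
=\min_{\lambda\in\Lambda}\;\max_{y\in B(x_0;r)}
\sum_{t=1}^m\lambda_t\scal{c_t-y}{g_t}.
\end{equation}
Let $\lambda$ be the minimizer of least norm and return
$\overline{x}=\sum_t\lambda_tc_t$.

Set $u_t=TLc_t-TLz$. Then $g_t=L^*u_t+\nu(c_t-z)$ and, since $T$ is
firmly nonexpansive,
\begin{equation}
\label{e:beta}
\beta_t:=\norm{u_t}^2+\nu\norm{c_t-z}^2\leq\scal{c_t-z}{g_t}.
\end{equation}
As $z\in B(x_0;r)$, convexity and \eqref{e:minimax} give
\begin{equation}
\nu\norm{\overline{x}-z}^2
\leq\sum_{t=1}^m\lambda_t\scal{c_t-z}{g_t}\leq\eta.
\end{equation}
It remains to show that $\eta\leq\nu r^2/16$, and we may assume that
$\eta>0$.

Let $y$ attain the first maximum in \eqref{e:minimax} and set
$\widetilde{z}=(y+z)/2\in B(x_0;r)$. By \eqref{e:beta},
\begin{equation}
\eta_t:=\scal{c_t-\widetilde{z}}{g_t}\geq\frac{\eta+\beta_t}{2}>0
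\quad\text{and hence}\quad\eta_t^2\geq\eta\beta_t.
\end{equation}
Set $a_t=g_t/\eta_t$, $Y=\spa\{g_1,\ldots,g_m\}$,
$\sigma=\max\{\nu,5k/m\}$, and
$M=\Id_Y+\sigma^{-1}\proj_Y\circ L^*\circ L|_Y$. For every $x\in Y$,
the Cauchy--Schwarz inequality yields
\begin{equation}
\scal{x}{g_t}^2=\bigl(\scal{Lx}{u_t}+\nu\scal{x}{c_t-z}\bigr)^2
\leq\beta_t\bigl(\norm{Lx}^2+\nu\norm{x}^2\bigr)
\leq\beta_t\sigma\scal{x}{Mx}.
\end{equation}
Taking $x=M^{-1}g_t$, we get
$\scal{g_t}{M^{-1}g_t}\leq\beta_t\sigma$ and thus
$\scal{a_t}{M^{-1}a_t}\leq\sigma/\eta$. Now $M$ dominates $\Id_Y$,
and $\ln\det(\Id_Y+S)\leq\operatorname{tr}S$ for every positive
self-adjoint $S$. Consequently,
\begin{align}
\ln\det\biggl(\Id_Y+4s^2\sum_{t=1}^ma_t\otimes a_t\biggr)
&\leq\ln\det\biggl(M+4s^2\sum_{t=1}^ma_t\otimes a_t\biggr)
\nonumber\\
&\leq\ln\det M+4s^2\sum_{t=1}^m\scal{a_t}{M^{-1}a_t}
\leq\frac{k}{\sigma}+\frac{20\sigma r^2}{\eta}.
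\end{align}
Lemma~\ref{l:cuts}, applied at $\widetilde{z}$, now gives
$4m/5\leq m/5+m/5+20\sigma r^2/\eta$. Since $m\geq 800$ and
$m^2\geq 800^2k/\nu$, we obtain
\begin{equation}
\eta\leq\frac{50\sigma r^2}{m}
=\max\Bigl\{\frac{50\nu}{m},\frac{250k}{m^2}\Bigr\}r^2
\leq\frac{\nu r^2}{16},
\end{equation}
as required.
\end{proof}

For split methods, we apply Tseng's iteration \cite{Tsen} to the
monotone+skew formulation of \cite{BAC}. As in \cite{KOS1}, a step
that fails a Lipschitz test is used to improve a finite-rank model of
$L$.

\begin{proposition}
\label{p:split}
Under Assumption~\ref{a:G}, suppose that $A$ is known and that a call
maps $(x,v)$ to $(Lx,L^*v)$. Then there are a deterministic
$(70,1/2)$-contraction procedure and a deterministic
$(70k^{1/3},1/3)$-contraction procedure.
\end{proposition}
\begin{proof}
Let $\nu$, $a$, $x_0$, $r$, and $z$ be as in
Definition~\ref{d:contraction}. Set $\bz=(z,TLz)$ and
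\begin{equation}
\Phi\colon X\times\HH\to\RR\colon
(x,v)\mapsto\nu\norm{x-z}^2+\norm{v-TLz}^2.
\end{equation}
We first describe one round. Its input is
$\alpha\in\left]0,16\right[$ and $v_0\in\HH$ such that
$\norm{v_0-TLz}^2\leq\alpha r^2$. Its output is a pair at which
$\Phi\leq\alpha r^2/16$.

Equip $X\times\HH$ with the Hilbert norm given by
$\norm{(x,v)}^2=\alpha\norm{x}^2+\norm{v}^2$. For a bounded linear
operator $B\colon X\to\HH$, set
\begin{equation}
\mathbf{S}_B(x,v)=(\alpha^{-1}B^*v,-Bx)
\quad\text{and}\quad
\mathbf{M}(x,v)=\{\alpha^{-1}\nu(x-a)\}\times(A^{-1}v+v).
\end{equation}
Then $\mathbf{S}_B$ is skew, $\mathbf{M}+\mathbf{S}_B$ is maximally
monotone, and $0\in(\mathbf{M}+\mathbf{S}_L)\bz$. Moreover,
\begin{equation}
\label{e:strong}
\mathbf{u}\in(\mathbf{M}+\mathbf{S}_L)\by\quad\Rightarrow\quad
\scal{\by-\bz}{\mathbf{u}}\geq\Phi(\by).
\end{equation}
Fix $\theta>0$, set $\tau=\sqrt{\alpha}/\theta$, and start from
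$\bw=(x_0,v_0)$ and $B=0$. Writing $E=L-B$, a step computes
\begin{equation}
\by=J_{\tau(\mathbf{M}+\mathbf{S}_B)}(\bw-\tau\mathbf{S}_E\bw),\quad
(d,e)=\by-\bw,\quad\text{and}\quad
\bw^+=\by-\tau\mathbf{S}_E(d,e).
\end{equation}
The resolvent involves known data only, so a step needs two calls,
at $\bw$ and at $\by$.

If $\norm{Ed}>\theta\norm{d}$, replace $B$ by
$B+E\circ\proj_{\RR d}$. Failing that, if
$\norm{E^*e}>\theta\norm{e}$, replace $B$ by
$B+\proj_{\RR e}\circ E$. In both cases the step is rejected and
$\bw$ is kept. The update is determined by $Ed$ or $E^*e$, and it
decreases $\norm{L-B}_{\HS}^2$ by more than $\theta^2$. Hence at most
$k/\theta^2$ steps are rejected. None is rejected if $\theta=1$,
because $\norm{L}\leq 1$.

In the remaining case, the step is accepted and $\bw$ is replaced by
$\bw^+$. We then have $\norm{\bw^+-\by}\leq\norm{\bw-\by}$ and
$\bw-\bw^+\in\tau(\mathbf{M}+\mathbf{S}_L)\by$. By \eqref{e:strong},
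\begin{align}
2\tau\Phi(\by)&\leq 2\scal{\by-\bz}{\bw-\bw^+}\nonumber\\
&=\norm{\bw-\bz}^2-\norm{\bw^+-\bz}^2
+\norm{\bw^+-\by}^2-\norm{\bw-\by}^2\nonumber\\
&\leq\norm{\bw-\bz}^2-\norm{\bw^+-\bz}^2.
\end{align}
Initially, $\norm{\bw-\bz}^2\leq 2\alpha r^2$. We end the round after
$\lceil 16/\tau\rceil$ accepted steps and output the average
$\overline{\by}$ of the corresponding points $\by$. By convexity,
$\Phi(\overline{\by})\leq\alpha r^2/16$.

With $\theta=1$, the round uses at most
$2(16/\sqrt{\alpha}+1)\leq 40\alpha^{-1/2}$ calls. With
$\theta=k^{1/3}\alpha^{1/6}$, it uses at most
$2(k/\theta^2+16\theta/\sqrt{\alpha}+1)\leq 40(k/\alpha)^{1/3}$
calls.

Now let $m\geq 0$ be the integer such that $1\leq 16^m\nu<16$, and
run rounds with $\alpha=16^m\nu,16^{m-1}\nu,\ldots,\nu$. The first
one starts from $v_0=TLx_0$, which costs one call and satisfies
$\norm{v_0-TLz}\leq r$. Each later round takes as $v_0$ the second
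component of the previous output. The last output satisfies
$\Phi\leq\nu r^2/16$, so its first component lies in $B(z;r/4)$.
Summing geometric series bounds the total number of calls by
$70\nu^{-1/2}$ for the first choice of $\theta$ and by
$70(k/\nu)^{1/3}$ for the second.
\end{proof}

We arrive at our main result.

\begin{theorem}
\label{t:main}
Suppose that $X$ is infinite-dimensional. Define the error of a
method with output $x$ as the supremum of the expectation of
$\norm{x-J_Cx}$ over all $k$-families on $X$ whose comixture $C$ has
a zero in $B(0;1)$. Let $\varrho^{\mathrm{res}}(n,k)$ and
$\varrho^{\mathrm{split}}(n,k)$ be the infima of this error over the
randomized resolvent methods and the randomized split methods with
$n$ calls, respectively. Then the following estimates hold, and the
upper bounds are attained by deterministic methods.
\begin{enumerate}
\item
\label{t:maini}
If $k\geq 2$, then
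$\varrho^{\mathrm{res}}(n,k)\asymp\min\{1/n,k/n^2\}$.
\item
\label{t:mainii}
$\varrho^{\mathrm{split}}(n,k)\asymp\min\{1/n^2,k/n^3\}$.
\end{enumerate}
In particular,
$\varrho^{\mathrm{res}}(n,k)\asymp n\,\varrho^{\mathrm{split}}(n,k)$
whenever $k\geq 2$.
\end{theorem}
\begin{proof}
By Lemma~\ref{l:family}, $G=\Id-J_C$ satisfies Assumption~\ref{a:G}.

\ref{t:maini}:
The lower bound follows from Theorem~\ref{t:lower}\ref{t:loweri}.
Lemma~\ref{l:known}\ref{l:halpern} gives a method with error at most
$1/n$. Lemma~\ref{l:reg} and Proposition~\ref{p:res} give one with
error $\lesssim k/n^2$.

\ref{t:mainii}:
Combine Theorem~\ref{t:lower}\ref{t:lowerii}, Lemma~\ref{l:reg}, and
Proposition~\ref{p:split}.
\end{proof}

\begin{remark}
\label{r:main}
The upper bounds use only Assumption~\ref{a:G}. They hold for every
$k\geq 1$ and in every dimension, and condition \ref{C} can be
replaced in them by
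$\int_\Omega\norm{L_\omega}_{\HS}^2\,\mu(d\omega)\leq k$. The
restriction $k\geq 2$ in Theorem~\ref{t:main}\ref{t:maini} comes from
the plane rotations in the lower bound. For $k=1$, every $A_\omega$
is a subdifferential, and we do not determine
$\varrho^{\mathrm{res}}(n,1)$ here.
\end{remark}

\section{Zeros of mixtures}
\label{sec:5}

Mixtures and comixtures are exchanged by inversion
\cite[Theorem~3.5(i)]{BC}, but their zeros are not equally hard to
find. For fixed $k$, no polynomial lower bound holds for mixtures.
The reason is that $J_W$ can fail to halve distances along only
$O(k)$ mutually orthogonal directions.

\begin{theorem}
\label{t:mix}
Let $\varepsilon\in\left]0,1\right]$. There is a deterministic
resolvent method with $\lesssim k\ln^2(2/\varepsilon)$ calls whose
output $x$ satisfies $\norm{x-J_Wx}\leq\varepsilon$ for every
$k$-family whose mixture $W$ has a zero in $B(0;1)$.
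\end{theorem}
\begin{proof}
Let $z\in B(0;1)$ be a zero of $W$. Set $F=\Id-J_W$, which is firmly
nonexpansive, and $m=\lceil\log_2(54/\varepsilon^2)\rceil$. The
method generates centers with parameters $(0,1)$. It also maintains a
subspace $Y$, initially $\{0\}$, which contains all the vectors $g_t$
chosen so far and hence the current center. We shall ensure that
\begin{equation}
\label{e:margin}
\scal{c_t-z}{g_t}\geq\varepsilon\norm{g_t}/2>0.
\end{equation}

If $\norm{c_t}>2$, then $g_t=c_t$ satisfies \eqref{e:margin}.
Otherwise, set $P=\proj_{Y^\perp}$ and $y_0=c_t$, and use $m+1$ calls
to compute
\begin{equation}
\label{e:inner}
y_{j+1}=c_t+PJ_Wy_j\quad\text{and}\quad d_j=y_{j+1}-y_j=-PFy_j
\qquad(0\leq j\leq m).
\end{equation}
By Lemma~\ref{l:family}\ref{l:familyi},
$\norm{d_{j+1}}\leq\norm{Ld_j}$ for $j<m$. If
$\norm{d_{j+1}}>\norm{d_j}/2$ for some $j<m$, adjoin the first such
$d_j$ to $Y$ and repeat \eqref{e:inner} with the same center. The
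vectors $d$ adjoined during the whole run are mutually orthogonal and
satisfy $\norm{Ld}>\norm{d}/2$. By
Lemma~\ref{l:family}\ref{l:familyii}, there are at most $4k$ of them,
so $\dim Y\leq 4k$ throughout.

If no vector is adjoined, then
$\norm{d_j}\leq 2^{-j}\norm{Fc_t}\leq 3\cdot 2^{-j}$ for $j\leq m$,
and therefore $\norm{y_m-z}\leq 9$. If
$\norm{Fy_m}\leq\varepsilon$, output $y_m$. Otherwise, set
$g_t=\proj_YFy_m=Fy_m+d_m$. Since $y_m-c_t\in Y^\perp$,
\begin{equation}
\scal{c_t-z}{g_t}=\scal{y_m-z}{Fy_m+d_m}
\geq\norm{Fy_m}^2-27\cdot 2^{-m}\geq\norm{Fy_m}^2/2.
\end{equation}
This implies \eqref{e:margin}, because
$\norm{Fy_m}\geq\max\{\varepsilon,\norm{g_t}\}$.

Suppose that $n$ vectors $g_t$ have been generated. By
\eqref{e:margin}, the operator $4\sum_ta_t\otimes a_t$ in
Lemma~\ref{l:cuts} has trace at most $16n/\varepsilon^2$, and its
rank is at most $4k$. The concavity of the logarithm yields
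\begin{equation}
\frac{4n}{5}\leq 1+4k\ln\Bigl(1+\frac{4n}{k\varepsilon^2}\Bigr)
\leq 1+4k\ln\frac{32}{\varepsilon^2}
+4k\ln\Bigl(1+\frac{n}{8k}\Bigr)
\leq 1+4k\ln\frac{32}{\varepsilon^2}+\frac n2.
\end{equation}
Hence $n\lesssim k\ln(2/\varepsilon)$. The method therefore stops,
after at most $(m+1)(n+4k+1)\lesssim k\ln^2(2/\varepsilon)$ calls.
\end{proof}

\begin{remark}
In infinite dimension, Theorem~\ref{t:lower}\ref{t:loweriii} shows
that more than $k-2$ calls are needed when $k\geq 3$ and
$\varepsilon\leq 2^{-7}/k$. In this range, Theorem~\ref{t:mix} is
optimal up to the factor $\ln^2(2/\varepsilon)$. We do not know the
exact power of the logarithm.
\end{remark}

\section{Application to relaxed systems of monotone inclusions}
\label{sec:6}

Consider a $k$-family on $X$, a closed vector subspace
$V\neq\{0\}$ of $X$, and $\gamma>0$. In \cite[Problem~5.1]{BC}, one
seeks $x\in V$ such that $0\in A_\omega(L_\omega x)$ for $\mu$-almost
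every $\omega$. Its relaxation \cite[Problem~5.2]{BC} asks for a zero
of the maximally monotone operator $R$ whose resolvent is
\cite[Proposition~5.3(ii)]{BC}
\begin{equation}
J_R=\proj_V\circ\bigl(\Id-L^*\circ(\Id-J_{\gamma A})\circ L\bigr)
\circ\proj_V.
\end{equation}
The algorithm of \cite[Proposition~5.4]{BC} starts from $x_0\in V$
and iterates
\begin{equation}
\label{e:ppa}
x_{t+1}=x_t+\lambda_t(J_Rx_t-x_t),\quad\text{where}\quad
\lambda_t\in\left]0,2\right[.
\end{equation}

\begin{corollary}
\label{c:relax}
Let $x_0\in V$ and $\rho>0$ be given, and suppose that $R$ has a zero
in $B(x_0;\rho)$. Then a deterministic method with $n$ evaluations of
$J_R$ finds $x\in V$ such that
\begin{equation}
\norm{x-J_Rx}\lesssim\rho\min\{1/n,k/n^2\}.
\end{equation}
If $k\geq 2$, this order cannot be improved in general, even with
randomization.
\end{corollary}
\begin{proof}
Set $G\colon V\to V\colon y\mapsto\rho^{-1}(\Id-J_R)(x_0+\rho y)$.
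Then $G=(L|_V)^*\circ T\circ L|_V$, where
$T\colon v\mapsto\rho^{-1}(\Id-J_{\gamma A})(Lx_0+\rho v)$ is firmly
nonexpansive. The zeros of $R$ lie in $V$, so Assumption~\ref{a:G}
holds on $V$ and Remark~\ref{r:main} applies. For the last claim,
take $V=X$ infinite-dimensional, $\gamma=\rho=1$, and $x_0=0$. Then
$R=C$ and Theorem~\ref{t:lower}\ref{t:loweri} applies.
\end{proof}

Neither a better choice of $(\lambda_t)$ in \eqref{e:ppa} nor
inertial or anchoring terms with prescribed coefficients can produce
the rate $k/n^2$. The following example shows this with the plane
rotations familiar from \cite{GY}; see also \cite{JSY} for polynomial
methods.

\begin{example}
\label{ex:fixed}
Let $V=X=\RR^2$, identified with $\mathbb{C}$, let $\gamma=1$, and
let $x_0=0$. Take $w\in\mathbb{C}$ with $|w|=1$ and set
$\zeta=(1-w)/2$. Consider the $2$-family with one member of mass $1$,
$L_1=\Id$, and $J_{A_1}\colon x\mapsto x-\zeta(x-1)$. Then
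$G=\Id-J_R$ maps $x$ to $\zeta(x-1)$, and $1$ is a zero of $R$.
\begin{enumerate}
\item
\label{ex:fixedi}
There exists $w$ such that, for every choice of $(\lambda_t)$,
\eqref{e:ppa} yields $|Gx_n|\geq 1/\sqrt{\mathrm{e}(n+1)}$.
\item
\label{ex:fixedii}
Let $x_t=\sum_{i<t}h_{t,i}Gx_i$, where the real coefficients
$h_{t,i}$ are fixed in advance. Then there exists $w$ such that
$|Gx_n|\geq 1/(2n+2)$.
\end{enumerate}
\end{example}
\begin{proof}
\ref{ex:fixedi}:
Choose $w$ such that $|\zeta|^2=1/(n+1)$. Since
$\operatorname{Re}\zeta=|\zeta|^2$, we have
$|1-\lambda_t\zeta|^2=1-\lambda_t(2-\lambda_t)|\zeta|^2
\geq 1-|\zeta|^2$. Hence
$|Gx_n|^2\geq|\zeta|^2(1-|\zeta|^2)^n\geq 1/(\mathrm{e}(n+1))$.

\ref{ex:fixedii}:
By induction, $1-x_n=\pi(\zeta)$ for a polynomial $\pi$ of degree at
most $n$ with $\pi(0)=1$. Thus $-Gx_n=\zeta\pi(\zeta)$ is a
polynomial in $w$ of degree at most $n+1$ whose derivative at $w=1$
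is $-1/2$. By Bernstein's inequality, its maximum modulus on the unit
circle is at least $1/(2n+2)$.
\end{proof}

\begin{thebibliography}{99}\small
\setlength{\itemsep}{0pt}

\bibitem{AZ}
Z. Allen-Zhu, How to make the gradients small stochastically: Even
faster convex and nonconvex SGD, \emph{Adv. Neural Inf. Process.
Syst.}, vol. 31, 2018.

\bibitem{BBMW}
S. Bartz, H. H. Bauschke, S. M. Moffat, and X. Wang, The resolvent
average of monotone operators: Dominant and recessive properties,
\emph{SIAM J. Optim.}, vol. 26, pp. 602--634, 2016.

\bibitem{Livre}
H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and
Monotone Operator Theory in Hilbert Spaces}, 2nd ed. Springer, 2017.

\bibitem{BHSW}
M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, The gradient
complexity of linear regression, \emph{Proc. Conf. Learning Theory},
2020.

\bibitem{BAC}
L. M. Brice\~no-Arias and P. L. Combettes, A monotone+skew splitting
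model for composite monotone inclusions in duality, \emph{SIAM J.
Optim.}, vol. 21, pp. 1230--1250, 2011.

\bibitem{BC}
M. N. B\`ui and P. L. Combettes, Integral resolvent and proximal
mixtures, arXiv:2311.04790, 2023.

\bibitem{CL}
L. Chen and L. Luo, Near-optimal algorithms for making the gradient
small in stochastic minimax optimization, \emph{J. Mach. Learn.
Res.}, vol. 25, 2024.

\bibitem{Comb}
P. L. Combettes, Resolvent and proximal compositions,
\emph{Set-Valued Var. Anal.}, vol. 31, art. 22, 2023.

\bibitem{CC}
P. L. Combettes and D. J. Cornejo, Variational analysis of proximal
compositions and integral proximal mixtures, arXiv:2408.07235, 2024.

\bibitem{Corn}
D. J. Cornejo, Parametrized families of resolvent compositions,
arXiv:2410.01090, 2024.

\bibitem{Glad}
E. Gladin, Dimension-adaptive accuracy certificates for convex
optimization, arXiv:2610.11448, 2026.

\bibitem{GY}
G. Gu and J. Yang, Tight sublinear convergence rate of the proximal
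point algorithm for maximal monotone inclusion problems, \emph{SIAM
J. Optim.}, vol. 30, pp. 1905--1921, 2020.

\bibitem{JSY}
Z. Jia, Y. Shehu, and Y. Yao, Anderson acceleration of the proximal
point method: The exact adaptive minimax, a spectral phase
transition, and optimal safeguarding, arXiv:2607.24643, 2026.

\bibitem{KOS1}
I. Karmarkar, L. O'Carroll, and A. Sidford, Solving zero-sum games
with fewer matrix-vector products, \emph{Proc. IEEE Symp. Found.
Comput. Sci.}, 2025.

\bibitem{KOS2}
I. Karmarkar, L. O'Carroll, and A. Sidford, Solving matrix games with
near-optimal matvec complexity, arXiv:2601.02347, 2026.

\bibitem{Kim}
D. Kim, Accelerated proximal point method for maximally monotone
operators, \emph{Math. Program.}, vol. 190, pp. 57--87, 2021.

\bibitem{Levi}
A. Yu. Levin, On an algorithm for the minimization of convex
functions, \emph{Soviet Math. Dokl.}, vol. 6, pp. 286--290, 1965.

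\bibitem{Lied}
F. Lieder, On the convergence rate of the Halpern-iteration,
\emph{Optim. Lett.}, vol. 15, pp. 405--418, 2021.

\bibitem{Liu}
Y. Liu, H. Zhao, Y. Xu, P. Yue, and C. Fang, Accelerated gradient
algorithms with adaptive subspace search for instance-faster
optimization, arXiv:2312.03218, 2023.

\bibitem{Log}
T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa,
O. Osmanov, and D. Dvinskikh, The complexity of convex optimization
with mismatched geometry, arXiv:2609.32910, 2026.

\bibitem{LV}
L. Lov\'asz and S. Vempala, The geometry of logconcave functions and
sampling algorithms, \emph{Random Structures Algorithms}, vol. 30,
pp. 307--358, 2007.

\bibitem{MR}
D. Mart\'inez-Rubio, B. Bullins, C. Guzm\'an, and M. Molina,
Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex
first-order oracle optimization, arXiv:2609.21880, 2026.

\bibitem{Nemi}
A. Nemirovski, Information-based complexity of linear operator
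equations, \emph{J. Complexity}, vol. 8, pp. 153--175, 1992.

\bibitem{NOR}
A. Nemirovski, S. Onn, and U. G. Rothblum, Accuracy certificates for
computational problems with convex structure, \emph{Math. Oper.
Res.}, vol. 35, pp. 52--78, 2010.

\bibitem{Newm}
D. J. Newman, Location of the maximum on unimodal surfaces,
\emph{J. ACM}, vol. 12, pp. 395--398, 1965.

\bibitem{PR}
J. Park and E. K. Ryu, Exact optimal accelerated complexity for
fixed-point iterations, \emph{Proc. Int. Conf. Machine Learning},
2022.

\bibitem{Sida}
Z. \v{S}id\'ak, Rectangular confidence regions for the means of
multivariate normal distributions, \emph{J. Amer. Statist. Assoc.},
vol. 62, pp. 626--633, 1967.

\bibitem{SFJ}
A. Soleymani, G. Farina, and P. Jaillet, Resolvent ellipsoid for
Minty set inclusions, arXiv:2611.11691, 2026.

\bibitem{Tsen}
P. Tseng, A modified forward-backward splitting method for maximal
monotone mappings, \emph{SIAM J. Control Optim.}, vol. 38,
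pp. 431--446, 2000.

\end{thebibliography}

\end{document}
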